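\documentclass{amsart}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\csleq}{\preccurlyeq_{\mathrm{Cz}}}
\newcommand{\eqlaw}{\stackrel{\mathcal{L}}{=}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exple}[theo]{Example}

\title{The Csisz\'ar order in additive models beyond data processing}
\author{Claude}
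\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Csisz\'ar order compares two input variables through all their $f$-informations with the output. The general comparisons known in additive models follow from data processing, and require one summand to be distributed as the other plus an independent term. We ask whether scale still decides the order without such a decomposition.

For two i.i.d.\ real log-concave inputs with positive coefficients, we prove that the Csisz\'ar order is the order of the coefficients. With more inputs, the same holds for the leave-one-out indices. If the common law is a finite convolution of uniform laws, it also holds for the first-order indices, even with an independent unimodal error.

In the additive error model, more noise means less dependence for every signal when the noise is generalized Gaussian with exponent at least one, triangular, or uniform on a convex body. This fails for every density with bounded non-convex support, and for a Gaussian truncated far in its tails.

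Finally, the decomposition is necessary if the comparison must survive every additional independent summand. For two inputs, we prove this when the support of the lower ranked one contains arbitrarily large balls. For the noise, it characterizes the self-decomposable laws.
\end{abstract}

\maketitle

\section{Introduction}

In a linear model with independent and identically distributed inputs, one expects the input with the largest coefficient to matter most. In an additive error model, one expects more noise to weaken the dependence between signal and output. Variance-based indices meet both expectations. The situation is less clear for the Csisz\'ar indices $S_f(X,Y)$ of \cite{daveiga,rahman}, which include the mutual information and, up to a factor, Borgonovo's total variation index \cite{borgonovo}. Outside a few test models, see \cite{bct}, they have no closed form.

Butucea, Delmas, Dutfoy and Schoonaert \cite{bdds} showed that the ranking of two inputs may change with the convex function $f$. They introduced the Csisz\'ar order $\csleq$, which requires the same ranking for all $f$. For independent $X$, $X'$ and $W$, they prove in \cite[Proposition~4.1]{bdds} that $X\csleq X'$ with respect to (w.r.t.)\ $X+X'+W$ as soon as:
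\begin{equation}\label{eq:dec}
X'\eqlaw X+U\quad\text{for some $U$ independent of $X$.}
\end{equation}
Condition~\eqref{eq:dec} holds between all positive multiples of a random variable exactly when its law is self-decomposable, as the Gaussian and Cauchy laws are. A self-decomposable noise also gives less dependence as its level grows, whereas the uniform noise on $[0,1]\cup[2,3]$ may give more, see \cite[Remark~4.2]{bdds}. Both positive results are instances of the data processing inequality. They leave out many laws used in sensitivity analysis, since no bounded non-constant random variable is self-decomposable.

More is known for other criteria. The conditional convex order of Ansari and Fuchs \cite{af} decreases with the noise level in every continuous real additive error model. Lehmann \cite{lehmann} showed that location experiments with a log-concave noise are ordered by scale if one keeps only the monotone decision problems; for all decision problems \eqref{eq:dec} is necessary, by a theorem of Boll \cite{boll}. For the mutual information, monotonicity under log-concave noise follows from \cite[Theorem~2.3]{aalmz} for log-concave signals, and on the line from \cite[Remark~6]{al}, which refers to \cite{lt}. None of these results orders all the Csisz\'ar indices.

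The next two examples show that the order may hold without \eqref{eq:dec}, and that it then depends on the rest of the model.

\begin{exple}[An order without a decomposition]\label{ex:yes}
Let $X$ and $X'$ be independent and uniform on $[0,1]$ and $[0,3/2]$. The characteristic function of $X$ vanishes at $2\pi$ and that of $X'$ does not, so \eqref{eq:dec} fails. Nevertheless, by Theorem~\ref{thm:unif}, we have $X\csleq X'$ w.r.t.\ $X+X'+W$ for every independent $W$ with a unimodal density.
\end{exple}

\begin{exple}[An oscillating third input]\label{ex:no}
Keep $X$ and $X'$, and set $Y_n=X+X'+W_n$, where $W_n$ is independent with density $(1+\cos 2\pi w)/(2n)$ on $[-n,n]$. For the total variation index, that is, $f(t)=|t-1|$, Lemma~\ref{lem:periodic} gives:
\[
\lim_{n\to\infty}S_{\mathrm{TV}}(X,Y_n)=\frac{4}{3\pi^2}
\quad\text{while}\quad
\lim_{n\to\infty}S_{\mathrm{TV}}(X',Y_n)=0.
\]
\end{exple}

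This leads to the following question.

\medskip
\textbf{When no decomposition is available, does the scale of a summand still decide the Csisz\'ar order?}
\medskip

We prove that it does for several standard classes of inputs and noises. We also prove converses to the two results of \cite{bdds}: if an arbitrary independent summand is allowed in the output, then data processing is the only mechanism (under a support condition in the case of two inputs).

\subsection{Definitions}

As in \cite{bdds}, let $\F$ be the set of convex functions $f:\R_+\to(-\infty,+\infty]$ which are right-continuous at $0$, finite near $1$, and vanish at $1$. The Csisz\'ar index $S_f(X,Y)$ is the $f$-divergence of $P_{(X,Y)}$ from $P_X\otimes P_Y$.

\begin{defi}[Csisz\'ar order, \cite{bdds}]
We write $(X,Y)\csleq(X',Y')$ if $S_f(X,Y)\le S_f(X',Y')$ for all $f\in\F$. When $Y=Y'$, we write $X\csleq X'$ w.r.t.\ $Y$.
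\end{defi}

If $Y$ has a conditional Lebesgue density $k(\cdot\mid X)$ on $\R^d$, and marginal density $q$, we set for $t>0$:
\[
H_t(X,Y)=\int \E\big[(k(y\mid X)-t\,q(y))_+\big]\,\rd y.
\]
We use two standard facts.
\begin{enumerate}[(F1)]
\item For couples with such densities, $(X,Y)\csleq(X',Y')$ if and only if $H_t(X,Y)\le H_t(X',Y')$ for all $t>0$. This is the usual criterion for the convex order, applied to the two density ratios, see \cite[Proposition~2.1 and Lemma~B.2]{bdds}.
\item We have $S_f(X,Y)\le S_f((X,V),Y)$, with equality if $V$ and $Y$ are independent given $X$. The index is symmetric, and is unchanged by a bi-measurable bijection of either argument, see \cite[Sections~1.1 and~2.2]{bdds}.
\end{enumerate}

A function on $\R$ is \emph{unimodal} if, for some $m$, it is non-decreasing on $(-\infty,m]$ and non-increasing on $[m,\infty)$; it may be infinite at $m$. A random vector $\eps$ is \emph{self-decomposable} if for each $c\in(0,1)$ we have $\eps\eqlaw c\eps+U_c$ with $U_c$ independent of $\eps$. The Lebesgue measure of a set $K$ is denoted by $|K|$.

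\subsection{Content and structure of the paper}

Section~\ref{sec:linear} treats linear models with i.i.d.\ real inputs. For a log-concave law and positive coefficients, the coefficients decide the order when there are two inputs, and for the leave-one-out indices in general. For a finite convolution of uniform laws, they decide it for the first-order indices as well.

Section~\ref{sec:noise} treats the additive error model with an arbitrary signal. We give a convexity criterion on the noise under which all Csisz\'ar indices decrease with the noise level. We show that a bounded support must be convex, and that log-concavity is not sufficient.

Section~\ref{sec:converse} contains the two converses. The proofs are gathered in the appendices. Two questions that we do not settle are stated in Remarks~\ref{rem:open1} and~\ref{rem:open2}.

\section{Csisz\'ar order for linear models}\label{sec:linear}

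\subsection{Log-concave inputs}

For $Y=a\xi+a'\xi'$ with i.i.d.\ log-concave inputs and $a,a'>0$, the two mutual informations differ by $\log(a'/a)$, because entropy shifts under scaling. There is no such identity for a general $f$, but the ranking persists. The proofs for this section are in Appendix~\ref{app:linear}.

\begin{theo}[Log-concave inputs]\label{thm:lc}
Let $\xi$, $\xi'$ and $V$ be independent real random variables, where $\xi$ and $\xi'$ have the same log-concave density. Let $a,a'>0$ and $Y=a\xi+a'\xi'+V$. We have:
\[
(\xi,V)\csleq(\xi',V)\quad\text{w.r.t.}\quad Y\quad\iff\quad a\le a'.
\]
In particular, $\xi\csleq\xi'$ w.r.t.\ $a\xi+a'\xi'$ if and only if $a\le a'$.
\end{theo}

Write $\xi_{-i}=(\xi_k)_{k\ne i}$. Taking for $V$ the contribution of the other inputs and using (F2), we get the following result.

\begin{cor}[Leave-one-out indices]\label{cor:total}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with a log-concave density on $\R$, and let $Y=\sum_k a_k\xi_k$ with all $a_k>0$. For $i\ne j$, we have:
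\[
\xi_{-j}\csleq\xi_{-i}\quad\text{w.r.t.}\quad Y\quad\iff\quad a_i\le a_j.
\]
\end{cor}

\begin{rem}[Connection to Sobol indices]
Here the first-order and total Sobol indices of $\xi_i$ both equal $a_i^2/\sum_k a_k^2$. Thus, for every $f$, dropping the input with the larger Sobol index loses at least as much information. If the common law is symmetric, the coefficients may have any signs and are compared in absolute value.
\end{rem}

\subsection{Uniform inputs and their sums}

For the uniform, triangular and trapezoidal laws, the other inputs need not be observed. Write $\xi_A=(\xi_i)_{i\in A}$.

\begin{theo}[First-order and group indices]\label{thm:unif}
Let $\xi_1,\dots,\xi_n$ be i.i.d., with law a finite convolution of uniform laws on intervals. Let $W$ be independent of them, and either zero or with a unimodal density. Set $Y=\sum_k a_k\xi_k+W$ with all $a_k\ne0$.
\begin{enumerate}[(i)]
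\item We have $\xi_i\csleq\xi_j$ w.r.t.\ $Y$ if and only if $|a_i|\le|a_j|$.
\item If $A,B\subset\{1,\dots,n\}$ and there is an injection $\tau:A\to B$ with $|a_i|\le|a_{\tau(i)}|$ for all $i\in A$, then $\xi_A\csleq\xi_B$ w.r.t.\ $Y$.
\end{enumerate}
\end{theo}

So the Csisz\'ar order is total on these inputs and coincides with the Sobol ranking, as in the Gaussian linear model of \cite[Section~3.3]{bdds}. By Example~\ref{ex:no}, the assumption on $W$ cannot be removed.

\begin{rem}[What is left open]\label{rem:open1}
For a general log-concave law and $n\ge3$ positive coefficients, we do not know whether the first-order indices are always ordered. Corollary~\ref{cor:total} concerns the leave-one-out indices only.
\end{rem}

\section{Csisz\'ar order for additive error models}\label{sec:noise}

\begin{defi}[Monotone noise]
A random vector $\eps$ in $\R^d$ is \emph{monotone} if, for every random vector $X$ in $\R^d$ independent of $\eps$ and all $0<\sigma<\sigma'$:
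\[
(X,X+\sigma'\eps)\csleq(X,X+\sigma\eps).
\]
\end{defi}

By (F2), this covers the models $Y=g(X)+\sigma\eps$. The proofs for this section are in Appendix~\ref{app:noise}.

\subsection{A sufficient condition}

For a density $p$ on $\R$ and $h>0$, we define:
\[
\theta_h(z)=\frac{\min\big(p(z-h),\,p(z+h)\big)}{|p(z+h)-p(z-h)|},
\]
with the conventions $0/0=0$ and $c/0=+\infty$ for $c>0$.

\begin{theo}[Monotone noises]\label{thm:noise}
A random vector is monotone if its coordinates split into independent blocks, each of which is of one of the following types:
\begin{enumerate}[(i)]
\item uniform on a convex body;
\item real, with a log-concave density which is continuous on $\R$ and such that, for every $h>0$, the function $\theta_h$ is convex on each interval where it is finite.
\end{enumerate}
\end{theo}

\begin{exple}[Densities of type (ii)]\label{ex:laws}
The following densities are even and $\theta_h$ is finite away from $0$. Either $\theta_h$ vanishes identically or $\theta_h(0)=+\infty$, so it is enough to check convexity for $z>0$.
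\begin{enumerate}[(a)]
\item \textbf{Generalized Gaussian densities} $p(z)\propto\exp(-|z|^\beta)$ with $\beta\ge1$. More generally, let $p\propto e^{-\psi}$, where $\psi$ is finite, even and convex, and $\psi'$ is positive and log-concave on $(0,\infty)$. Then:
\[
\theta_h=\frac1{e^{D}-1}\quad\text{with}\quad D(z)=\int_{|z-h|}^{z+h}\psi'(t)\,\rd t .
\]
The set $\{(z,t):|z-h|\le t\le z+h\}$ is convex. Since marginals of log-concave functions are log-concave \cite{prekopa}, $\log D$ is concave. The map $s\mapsto1/(\exp(e^s)-1)$ has derivative $-x/(4\sinh^2(x/2))$ with $x=e^s$, so it is decreasing and convex. Hence $\theta_h$ is convex.
\item \textbf{The triangular density} $(1-|z|)_+$. Here $\theta_h(z)=(1-h-z)_+/(2\min(z,h))$ is a product of two nonnegative, non-increasing convex functions.
\item \textbf{The Epanechnikov density} $\frac34(1-z^2)_+$. For $h<1$, we have $4h\,\theta_h(z)=\big((1-h^2)/z-2h-z\big)_+$, which is convex.
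\end{enumerate}
\end{exple}

\begin{rem}[These noises are not self-decomposable]\label{rem:notSD}
A self-decomposable law is infinitely divisible. Unless it is Gaussian or constant, it therefore satisfies $\E[\exp(c|\eps|\log|\eps|)]=\infty$ for large $c$, see \cite[Theorem~26.1]{sato}. This rules out the uniform, triangular and Epanechnikov laws, and the generalized Gaussian laws with $\beta>1$ and $\beta\ne2$.
\end{rem}

\subsection{Noises which are not monotone}

The next result explains the counterexample on $[0,1]\cup[2,3]$ from \cite{bdds}.

\begin{theo}[Convexity of the support]\label{thm:convex}
A monotone noise in $\R^d$ with a density and a bounded support has a convex support. In particular, if a compact set $K$ with $|K|>0$ is the support of its uniform law, then this law is monotone if and only if $K$ is convex.
\end{theo}

Gaussian and uniform noises on the line are both monotone, and log-concavity is enough in Lehmann's comparison and in Theorem~\ref{thm:lc}. It is not enough here.

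\begin{prop}[Truncated Gaussian noise]\label{prop:trunc}
For $T$ large enough, the standard Gaussian law conditioned on $[-T,T]$ is not monotone. The order already fails for a signal with three values.
\end{prop}

\begin{rem}[On the criterion]\label{rem:open2}
The quantities $H_t$ are continuous in the noise density for the $L^1$ norm. Thus some continuous log-concave densities are not monotone, and the condition on $\theta_h$ cannot be dropped from Theorem~\ref{thm:noise}. We do not claim that it is necessary, and we have no description of all monotone noises.
\end{rem}

\section{Characterization of the comparisons that survive another input}\label{sec:converse}

The comparisons obtained by data processing are unaffected by an additional independent summand. We now show that this property characterizes them. The proof is in Appendix~\ref{app:converse}.

\begin{theo}[Necessity of the decomposition]\label{thm:converse}
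All random variables below take values in $\R^d$.
\begin{enumerate}[(i)]
\item Let $X$ and $X'$ be independent, and assume that the support of $X$ contains balls of arbitrarily large radius. Then $X\csleq X'$ w.r.t.\ $X+X'+W$ for every $W$ independent of $(X,X')$ if and only if \eqref{eq:dec} holds.
\item A random vector $\eps$ is self-decomposable if and only if:
\[
(X,\,X+W+\sigma'\eps)\csleq(X,\,X+W+\sigma\eps)
\]
for all $0<\sigma<\sigma'$ and all $X$ and $W$ such that $X,W,\eps$ are independent.
\end{enumerate}
\end{theo}

\begin{exple}[Generalized Gaussian laws]
Consider the density proportional to $\exp(-|z|^\beta)$ with $\beta>1$ and $\beta\ne2$. Two independent inputs with this law are ranked by their coefficients (Theorem~\ref{thm:lc}), and a noise with this law is monotone (Theorem~\ref{thm:noise}). By Remark~\ref{rem:notSD} and Theorem~\ref{thm:converse}, each comparison is destroyed, for some pair of scales, by a suitable unobserved independent summand.
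\end{exple}

\appendix

\section{Proofs of the results in Section~\ref{sec:linear}}\label{app:linear}

\subsection{A preliminary result}

We compare the two density ratios separately for each value of the output.

\begin{lem}[Pointwise comparison]\label{lem:point}
Let $X,X',V,R$ be independent real random variables and $Y=X+X'+V+R$. Assume that $X+R$ and $X'+R$ have bounded densities $v$ and $v'$, and that for all $s\in\R$ and $t>0$:
\begin{equation}\label{eq:point}
\delta(s,t):=\E\big[(v(s-X')-t)_+\big]-\E\big[(v'(s-X)-t)_+\big]\ge0 .
\end{equation}
Then $(X,V)\csleq(X',V)$ w.r.t.\ $Y$. If $\|v\|_2\ne\|v'\|_2$, the reverse comparison fails.
\end{lem}

\begin{proof}
The conditional densities of $Y$ given $(X,V)$ and given $(X',V)$ are $v'(y-V-X)$ and $v(y-V-X')$. With $q$ the density of $Y$, we get:
\[
H_t((X',V),Y)-H_t((X,V),Y)=\int\E[\delta(y-V,tq(y))]\,\rd y\ge0,
\]
and (F1) gives the first claim.

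Suppose that this difference vanishes for all $t$, and set:
\[
\bar\delta(s)=\int_0^\infty\delta(s,t)\,\rd t=\tfrac12\E\big[v(s-X')^2-v'(s-X)^2\big].
\]
Integrating in $t$ gives $\E[\bar\delta(y-V)]=0$ for a.e.\ $y$ with $q(y)>0$. This also holds for a.e.\ $y$ with $q(y)=0$, where both conditional densities vanish a.s. Integrating in $y$ gives $\|v\|_2=\|v'\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lc}}

The theorem rests on the following inequality. Its two sides are equal for $h=0$.

\begin{lem}[An inequality for log-concave functions]\label{lem:key}
Let $P\ge0$ be an integrable log-concave function on $\R$, let $c\ge1$ and $h>0$. We have:
\begin{equation}\label{eq:key}
c\int (P(z)-ch)_+\,P(-cz)\,\rd z\le\int(P(z)-h)_+\,P(-z/c)\,\rd z .
\end{equation}
\end{lem}

\begin{proof}
The set $K=\{P>ch\}$ is a bounded interval, which we may assume nonempty. Let $-l\le r$ be its endpoints. Both sides of \eqref{eq:key} are unchanged if $P(z)$ is replaced by $P(-z)$, so we may assume $r\le l$. Set $\rho=\max(r,0)$, so that $\rho\le l$. We prove the inequality separately for the integrals over $[-c\rho,\infty)$ and over $(-\infty,-c\rho)$.

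\medskip\noindent\textbf{a) The half-line $[-c\rho,\infty)$.}
Up to a null set, its intersection with $K$ is $J=[-\min(l,c\rho),\rho]$. We have:
\[
J\subset -cJ=[-c\rho,\,c\min(l,c\rho)]\subset[-c\rho,\infty).
\]
The change of variable $x=-cz$ gives:
\[
\int_{-cJ}(P(x)-h)P(-x/c)\,\rd x-c\int_J(P(z)-ch)P(-cz)\,\rd z
=ch\left(\int_{-cJ}P-\int_JP\right)\ge0 .
\]
The second term is the contribution of this half-line to the left side of \eqref{eq:key}. The first term is at most its contribution to the right side.

\medskip\noindent\textbf{b) The half-line $(-\infty,-c\rho)$.}
We compare the integrands. Let $z\in K$ with $z<-c\rho$, and set $u=P(z)/(ch)>1$. Since $-z/c>\rho$, we have $P(-z/c)\le ch$. Since $-z/c=(1-1/c)\,z+(1/c)(-cz)$, log-concavity gives:
\[
P(-cz)\le P(-z/c)^c\,P(z)^{1-c}\le P(-z/c)\,u^{1-c}.
\]
It remains to check that $c^2(u-1)\le(cu-1)u^{c-1}$. Write $(cu-1)u^{c-1}=(c-1)u^c+(u-1)u^{c-1}$. Using $u^c\ge1+c(u-1)$ and $u^{c-1}\ge1+(c-1)\log u$, we get:
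\[
(cu-1)u^{c-1}-c^2(u-1)\ge(c-1)\big[1+(u-1)(\log u-1)\big].
\]
As $\log u\ge1-1/u$, the bracket is at least $1/u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
Let $p$ be the common density, which is bounded, and assume $a\le a'$. We use Lemma~\ref{lem:point} with $X=a\xi$, $X'=a'\xi'$ and $R=0$, so that $v=p(\cdot/a)/a$ and $v'=p(\cdot/a')/a'$. Fix $s$ and $t$, and set:
\[
x_*=\frac{s}{a+a'},\qquad P(z)=p(x_*+z),\qquad c=\frac{a'}a,\qquad h=ta .
\]
The substitutions $\xi=x_*-cz$ and $\xi'=x_*-z/c$ show that $a'\,\E[(v'(s-X)-t)_+]$ and $a'\,\E[(v(s-X')-t)_+]$ are the left and right sides of \eqref{eq:key}. Hence \eqref{eq:point} holds, and $(\xi,V)\csleq(\xi',V)$.

We have $\|v\|_2^2=\|p\|_2^2/a$ and $\|v'\|_2^2=\|p\|_2^2/a'$, so the reverse comparison fails if $a<a'$. Exchanging the two inputs gives the equivalence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

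If $\phi$ is integrable and unimodal with mode $m$, then so is $x\mapsto\int_x^{x+b}\phi$, possibly with another mode. Indeed, its derivative $\phi(x+b)-\phi(x)$ is nonnegative before $m-b$, non-increasing on $(m-b,m)$, and nonpositive after $m$. Thus adding an independent uniform variable preserves unimodality.

\begin{lem}[Exchanging two uniform inputs]\label{lem:swap}
Let $X,X',R$ be independent, with $X$ uniform on $[0,a]$ and $X'$ uniform on $[0,b]$, where $a\le b$. Assume that $R$ is zero or has a unimodal density. Then \eqref{eq:point} holds, and $\|v\|_2\neq\|v'\|_2$ if $a<b$.
\end{lem}

\begin{proof}
The case $R=0$ was treated in the proof of Theorem~\ref{thm:lc}. So let $R$ have a unimodal density $w$. Fix $s$ and $t$, and let $m$ be a mode of $\phi=w(s-\cdot)$. We have $v'(s-x)=\E[\phi(x+X')]$ and $v(s-x')=\E[\phi(X+x')]$.

The set $I=\{x\in[0,a]:v'(s-x)>t\}$ is an interval, of length $\lambda a$ say, and we may assume $\lambda>0$. For any interval $I'\subset[0,b]$ of length $\lambda b$, we have:
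\[
\E[(v'(s-X)-t)_+]=\lambda\,(\E[\phi(T_1)]-t)
\quad\text{and}\quad
\E[(v(s-X')-t)_+]\ge\lambda\,(\E[\phi(T_2)]-t),
\]
where $T_1$ and $T_2$ have the laws of $X+X'$ given $X\in I$ and given $X'\in I'$. Moving $I'$ translates $T_2$, and every translate supported in $[0,a+b]$ is obtained. We must choose $I'$ so that $\E[\phi(T_2)]\ge\E[\phi(T_1)]$.

The quantile function $Q$ of a sum of two independent uniform variables, on intervals of lengths $\ell_1$ and $\ell_2$, satisfies:
\[
Q'(u)=\max\left(\ell_1,\ \ell_2,\ \sqrt{\frac{\ell_1\ell_2}{2\min(u,1-u)}}\right),\qquad u\in(0,1).
\]
The lengths are $(\lambda a,b)$ for $T_1$ and $(a,\lambda b)$ for $T_2$. The products agree and $\max(a,\lambda b)\le b$, so $Q_2'\le Q_1'$. This is the dispersive order of \cite[Section~3.B]{ss}.

Let $Q_1(u_0)$ be the point of the support of $T_1$ closest to $m$, and translate $T_2$ so that $Q_2(u_0)=Q_1(u_0)$. Then $Q_2(u)$ lies between $Q_1(u_0)$ and $Q_1(u)$ for every $u$. Hence the support of $T_2$ lies in that of $T_1$, so this translate is admissible. Moreover $\phi(Q_2(u))\ge\phi(Q_1(u))$. This proves \eqref{eq:point}.

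For the last claim, set $\gamma(u)=\int w(r)w(r+u)\,\rd r$. We have $\|v\|_2^2=\E[\gamma(aN)]$ and $\|v'\|_2^2=\E[\gamma(bN)]$, where $N$ is triangular on $[-1,1]$. The function $\gamma$ is even. It is non-increasing on $\R_+$, because the level sets of $w$ are nested intervals. If $a<b$ and the two norms agree, then $\gamma$ is constant on $[ax,bx]$ for a.e.\ $x\in(0,1)$. It is thus equal to a finite constant on $(0,b)$, which is at least $\|w\|_2^2$ by Fatou's lemma. Equality in the Cauchy--Schwarz inequality then makes $w$ periodic, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We first prove (ii). For $i\in A\setminus B$, iterate $\tau$ until the first exit from $A$. This occurs because $\tau$ is injective and $i$ is not in its image. We obtain an injection $\tilde\tau:A\setminus B\to B\setminus A$ with $|a_i|\le|a_{\tilde\tau(i)}|$.

Up to additive constants, write $a_i\xi_i=\sum_kU_{i,k}$, where the $U_{i,k}$ are independent and uniform on $[0,|a_i|\ell_k]$. By (F2), we may replace $\xi_A$ by $(U_{i,k})_{i\in A,\,k}$, and similarly for $B$.

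Starting from the first family, replace $U_{i,k}$ by $U_{\tilde\tau(i),k}$ for one pair $(i,k)$ at a time, with $i\in A\setminus B$. At each step, let $X$ and $X'$ be the removed and the added variable. Let $V$ be the sum of the other variables in the family, and set $R=Y-X-X'-V$. Then $R$ is the sum of $W$ and of independent uniform variables, so it is zero or has a unimodal density. By (F2) and Lemmas~\ref{lem:point} and~\ref{lem:swap}, no index decreases at this step. The final family is contained in $(U_{j,k})_{j\in B,\,k}$, so (F2) gives (ii).

For (i), take $A=\{i\}$ and $B=\{j\}$. If $|a_i|<|a_j|$, every step is strict by the same lemmas, so $\xi_j\csleq\xi_i$ fails.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:noise}}\label{app:noise}

Let $\eps$ have density $p$, and put $a=1/\sigma$. By (F1) and (F2), $\eps$ is monotone if and only if $a\mapsto H_t(X,aX+\eps)$ is non-decreasing on $(0,\infty)$ for all $X$ and $t$.

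\subsection{Proof of Theorem~\ref{thm:noise}}

We say that $p$ has property (P) if, for every finite positive measure $\nu$ on $\R^d$, the following function is non-decreasing on $(0,\infty)$:
\[
J_\nu(a)=\int\left(p(z)-\int p(z-au)\,\nu(\rd u)\right)_+\rd z .
\]
We have $H_t(X,aX+\eps)=\int J_{\nu_x}(a)\,P_X(\rd x)$, where $\nu_x$ is $t$ times the law of $X-x$. So (P) implies that $\eps$ is monotone.

Property (P) passes to products $p_1\otimes p_2$ of bounded densities. To see this, give each block its own parameter $a_i$. Fix $a_2$ and $z_2$ with $p_2(z_2)>0$. The integral in $z_1$ is $p_2(z_2)J_{\tilde\nu}(a_1)$, computed for $p_1$, where $\tilde\nu$ is the first marginal of $p_2(z_2-a_2u_2)\,\nu(\rd u)/p_2(z_2)$. Thus the full integral is non-decreasing in $a_1$, and likewise in $a_2$.

If $p$ is uniform on a convex body $K$, then:
\[
J_\nu(a)=\frac1{|K|}\int_K\big(1-\nu\{u:z-au\in K\}\big)_+\,\rd z .
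\]
For $z\in K$, the sets $\{u:z-au\in K\}$ shrink as $a$ grows, so (P) holds.

It remains to prove (P) for a density $p$ of type (ii). By the continuity of translations in $L^1$, we may assume that $\nu$ has finite support. We set:
\[
g(y)=\int p(y-u)\,\nu(\rd u)\quad\text{and}\quad k(y)=\int u\,p(y-u)\,\nu(\rd u).
\]
The functions $p$, $g$ and $k$ are continuous, and we extend them by $0$ at $\pm\infty$.

\begin{lem}\label{lem:comp}
If $(y_1,y_2)$ is a connected component of $\{p>g\}$, then $k(y_1)\le k(y_2)$.
\end{lem}

\begin{proof}
We have $p=g$ at both endpoints. If $p(y_1)=p(y_2)=0$, then $g$, and hence $k$, vanishes at both. If $p(y_1)=p(y_2)>0$, log-concavity gives $u\,(p(y_2-u)-p(y_1-u))\ge0$ for all $u$, and we integrate against $\nu$. The hypothesis on $p$ is invariant under reflection, so the only remaining case is $p(y_1)<p(y_2)$.

In this case $y_2$ is finite. Take $y\in(y_1,y_2)$ close enough to $y_1$ that $p(y)<p(y_2)$, and note that $0\le g(y)<p(y)$. With $h=(y_2-y)/2$, set:
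\[
\Delta(u)=p(y_2-u)-p(y-u)\quad\text{and}\quad\theta(u)=\theta_h(y+h-u).
\]
We have $\Delta(0)>0$. By log-concavity, the ratio $p(y-u)/p(y_2-u)$ is non-increasing in $u$. So there is $u_0<0$ with the following properties. On $(-\infty,u_0]$ we have $\Delta\le0$. On $(u_0,\infty)$ we have $\Delta\ge0$, the function $\theta$ is finite and non-increasing, and $p(y-u)=\theta(u)\Delta(u)$.

By hypothesis $\theta$ is convex on $(u_0,\infty)$. Let $-\lambda\le0$ be a subgradient at $0$. We claim that for all $u\in\R$:
\begin{equation}\label{eq:tangent}
\lambda\,u\,\Delta(u)\ge\theta(0)\Delta(u)-p(y-u).
\end{equation}
For $u>u_0$, multiply $\theta(u)\ge\theta(0)-\lambda u$ by $\Delta(u)$. For $u\le u_0$, the left side is nonnegative and the right side is nonpositive.

Integrating \eqref{eq:tangent} against $\nu$, and using $g(y_2)=p(y_2)$ and $g(y)<p(y)$, we get:
\[
\lambda\,(k(y_2)-k(y))\ge\theta(0)\,(g(y_2)-g(y))-g(y)>\theta(0)\,(p(y_2)-p(y))-p(y)=0 .
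\]
Hence $k(y)<k(y_2)$, and we let $y$ decrease to $y_1$.
\end{proof}

A continuous log-concave density is absolutely continuous with $p'\in L^1$. Thus $g_a=\int p(\cdot-au)\,\nu(\rd u)$ is a Lipschitz and differentiable function of $a$ with values in $L^1$, and $J_\nu$ is Lipschitz. It suffices to show that $J_\nu'(a)\ge0$ wherever this derivative exists. After dilating $\nu$, we may take $a=1$.

With $A=\{p>g\}$, we have $J_\nu(a)\ge\int_A(p-g_a)$, with equality at $a=1$. The derivatives at $1$ therefore agree:
\[
J_\nu'(1)=\int_Ak'(y)\,\rd y=\sum_{(y_1,y_2)}\big(k(y_2)-k(y_1)\big),
\]
where the sum runs over the components of $A$. It is nonnegative by Lemma~\ref{lem:comp}. This ends the proof of Theorem~\ref{thm:noise}. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

Take finitely many distinct points $x_i$ with weights $\nu_i>0$. Set $t=\sum_i\nu_i$, and let $\P(X=x_i)=\nu_i/t$. If $\eps$ is monotone, the following function is non-decreasing:
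\begin{equation}\label{eq:atoms}
M(a)=t\,H_t(X,aX+\eps)=\sum_i\nu_i\int\Big(p(y-ax_i)-\sum_j\nu_j\,p(y-ax_j)\Big)_+\rd y .
\end{equation}
The $i$-th term vanishes when $\nu_i\ge1$.

Let $K$ be the compact support of $\eps$, and take $p=0$ outside $K$. Let $e$ be an extreme point of the convex hull of $K$, so that $e\in K$. For $\eta>0$, set $C=K-e+B_\eta$, where $B_\eta$ is the closed centered ball of radius $\eta$. Let $(u_j)_{j\ge1}$ be a dense sequence of distinct points in the open set $C^c$.

Apply \eqref{eq:atoms} with weight $1/2$ at $0$ and weight $n$ at each of $-u_1,\dots,-u_n$. As $n\to\infty$, $M(a)$ converges to $\P(\eps\in N_a)/4$, where:
\[
N_a=\{z\in K:\ p(z+au_j)=0\text{ for all }j\}.
\]
The set $N_1$ contains $K\cap(e+B_\eta)$, which has positive probability. By monotonicity, $|N_a|>0$ for every $a>1$.

Fix $a>1$, and let $z\in K$ be a Lebesgue density point of $N_a$. We claim that $K\subset z+aC$. Otherwise the open set $z+aC^c$ meets $K$, and so contains a density point $z'$ of $\{p>0\}$. For $au_j$ close enough to $z'-z$, the sets $N_a+au_j$ and $\{p>0\}$ intersect. This contradicts the definition of $N_a$.

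Let $\eta\to0$. By compactness, there is $z\in K$ with $K\subset z+a(K-e)$. In particular $(1+a)e=z+ax$ for some $x\in K$, and so $z=e$ because $e$ is extreme. Thus $e+(K-e)/a\subset K$ for all $a>1$. That is, $K$ contains every segment joining an extreme point of its convex hull to a point of $K$. By induction, it contains all convex combinations of these extreme points. By Minkowski's theorem they fill the convex hull, so $K$ is convex. The last assertion follows from Theorem~\ref{thm:noise}. \qed

\subsection{Proof of Proposition~\ref{prop:trunc}}

Let $\gamma(z)=e^{-z^2/2}$. As \eqref{eq:atoms} is homogeneous in $p$, we take $p=\gamma\ind_{[-T,T]}$. Set $D=T-1$, $\eta=1/T$ and $\kappa=\gamma(T)/2$. We put the weights $1/2$, $\kappa$ and $2$ at the points $0$, $-D$ and $\eta$. The last point has a zero term, so $M=M_0/2+\kappa M_1$, with:
\begin{align*}
M_0(a)&=\int\big(\tfrac12p(y)-\kappa\,p(y+aD)-2p(y-a\eta)\big)_+\,\rd y,\\
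M_1(a)&=\int\big((1-\kappa)p(z)-\tfrac12p(z-aD)-2p(z-aD-a\eta)\big)_+\,\rd z .
\end{align*}
Let $T$ be large and $1\le a\le T/D$.

For $y\in[-T+a\eta,T]$, we have $p(y-a\eta)\ge e^{-a}p(y)\ge p(y)/4$, so the integrand of $M_0$ vanishes. For $y\in[-T,-T+a\eta)$, we have $p(y-a\eta)=0$ and $p(y)/2\ge\kappa$. Therefore:
\[
M_0(a)=\int_{-T}^{-T+a\eta}\big(\tfrac12\gamma(y)-\kappa\,\gamma(y+aD)\big)\,\rd y .
\]
Since $\gamma(T-\eta)\le e\,\gamma(T)$, the right derivative at $1$ satisfies:
\[
\frac{M_0'(1)}{\kappa}\le\frac eT-D\,\big(\gamma(1-\eta)-\gamma(1)\big).
\]
The right side tends to $-e^{-1/2}$ as $T\to\infty$.

For $z\in[2T/3,T]$, we have $|z-aD|\le T/3$. Hence $p(z-aD)/2\ge p(z)$, and the integrand of $M_1$ vanishes. For $z\le2T/3$, the two translates of $p$ are evaluated to the left of $1-T/3$, where $p$ is non-decreasing and at most $\gamma(T/3-1)$. Each is shifted by at most $(a-1)T$ from its position at $a=1$. This gives:
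\[
M_1(a)-M_1(1)\le\tfrac52\,T\,\gamma(T/3-1)\,(a-1).
\]
As $T\gamma(T/3-1)\to0$, we get $M(a)<M(1)$ for $T$ large and $a>1$ close to $1$. \qed

\section{Proofs of the results in Section~\ref{sec:converse}}\label{app:converse}

For a continuous $\ell\Z^d$-periodic function $\phi$ and a random vector $V$, we set $\phi_V(y)=\E[\phi(y-V)]$. This function is continuous and periodic.

\begin{lem}[A nearly periodic summand]\label{lem:periodic}
Let $\phi\ge0$ be continuous and $\ell\Z^d$-periodic with mean one. Let $W_n$ have density $\phi\ind_{B_n}/|B_n|$, where $B_n=[-n\ell,n\ell]^d$. If $X,V,W_n$ are independent, then for $t>0$:
\[
\lim_{n\to\infty}H_t(X,X+V+W_n)=\ell^{-d}\int_{[0,\ell]^d}\E\big[(\phi_V(y-X)-t\,\phi_{X+V}(y))_+\big]\,\rd y .
\]
\end{lem}

\begin{proof}
The $L^1$ distance between the density of $x+V+W_n$ and $\phi_V(\cdot-x)\ind_{B_n}/|B_n|$ is at most:
\[
\|\phi\|_\infty\,\E\big[|B_n\triangle(B_n+x+V)|\big]/|B_n| .
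\]
This is bounded by $2\|\phi\|_\infty$ and tends to $0$. Integrating in $x$, the density of the output is $L^1$-close to $\phi_{X+V}\ind_{B_n}/|B_n|$. Insert both approximations in the definition of $H_t$, and use periodicity.
\end{proof}

In Example~\ref{ex:no}, we have $\phi(y)=1+\cos2\pi y$. Then $\phi_X=\phi_{X+X'}=1$, while $\phi_{X'}-1$ is a sinusoid of amplitude $2/(3\pi)$. Since $S_{\mathrm{TV}}=2H_1$, the two limits stated there follow.

The next lemma is a periodic form of a classical separation argument for translation experiments, see \cite{boll,torgersen}.

\begin{lem}[A criterion for decomposition]\label{lem:sep}
Assume that $\max\phi_{V'}\le\max\phi_V$ for every $\ell>0$ and every positive continuous $\ell\Z^d$-periodic $\phi$ with mean one. Then $V'\eqlaw V+U$ for some $U$ independent of $V$.
\end{lem}

\begin{proof}
Adding a constant and rescaling, the hypothesis extends to all continuous periodic $\phi$. Let $\mu$ and $\mu'$ be the laws of $V$ and $V'$ on the torus $\R^d/\ell\Z^d$. The convolutions of $\mu$ with probability measures form a weakly compact convex set. If $\mu'$ were outside this set, the Hahn--Banach theorem would give a continuous periodic $\psi$ with:
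\[
\E[\psi(V')]>\max_u\E[\psi(V+u)].
\]
The function $\phi(y)=\psi(-y)$ would then contradict the hypothesis. Hence there is $U_\ell\in[-\ell/2,\ell/2)^d$, independent of $V$, such that $V+U_\ell$ and $V'$ have the same law modulo $\ell\Z^d$.

The triangle inequality on the torus gives:
\[
\P(\|U_\ell\|_\infty>2r)\le\P(\|V\|_\infty>r)+\P(\|V'\|_\infty>r).
\]
So $U_{2^j}$ converges in law to some $U$ along a subsequence. With $U$ independent of $V$, the characteristic functions of $V+U$ and $V'$ agree on $2\pi2^{-j}\Z^d$ for every $j$. By continuity they agree everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $\phi$ be as in Lemma~\ref{lem:sep}, and let $W_n$ be as in Lemma~\ref{lem:periodic}.

We prove (i). The sufficiency of \eqref{eq:dec} is \cite[Proposition~4.1]{bdds}. Conversely, assume that the order holds for every $W$. By (F1) and Lemma~\ref{lem:periodic}, we have:
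\[
\int_{[0,\ell]^d}\E\big[(\phi_{X'}(y-X)-t\,\phi_{X+X'}(y))_+\big]\,\rd y
\le\int_{[0,\ell]^d}\E\big[(\phi_{X}(y-X')-t\,\phi_{X+X'}(y))_+\big]\,\rd y .
\]
For $t=\max\phi_X/\min\phi_{X+X'}$, the right side vanishes. By continuity, $\phi_{X'}(y-x)\le t\,\phi_{X+X'}(y)$ for every $y$ and every $x$ in the support of $X$. Choose $y$ minimizing $\phi_{X+X'}$. As the support of $X$ contains a cube of side $\ell$, we get $\max\phi_{X'}\le\max\phi_X$. Lemma~\ref{lem:sep} gives \eqref{eq:dec}.

We prove (ii). If $\eps$ is self-decomposable, the noisier output can be realized as the other output plus an independent variable, and (F2) gives the order, as in \cite[Remark~4.2]{bdds}. Conversely, take $X$ uniform on $[0,\ell]^d$, so that $\phi_{X+V}=1$ for every independent $V$. By (F1) and Lemma~\ref{lem:periodic}, we have:
\[
\int_{[0,\ell]^d}(\phi_{\sigma'\eps}(y)-t)_+\,\rd y\le\int_{[0,\ell]^d}(\phi_{\sigma\eps}(y)-t)_+\,\rd y .
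\]
Taking $t=\max\phi_{\sigma\eps}$, we get $\max\phi_{\sigma'\eps}\le\max\phi_{\sigma\eps}$. By Lemma~\ref{lem:sep}, for all $0<\sigma<\sigma'$ there is $U$ independent of $\eps$ with $\sigma'\eps\eqlaw\sigma\eps+U$. Thus $\eps$ is self-decomposable.
\end{proof}

\end{document}
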